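# Sharp regret trade-offs under suboptimality gaps for continuous-time average-reward Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much suboptimality gaps can reduce finite-time regret in average-reward continuous-time Markov decision processes. Consider models with $S$ states, $A$ actions, diameter $D$ and holding rates in $[1/\kappa,1]$, and algorithms whose worst-case regret at time $T$ is at most $B$. Over models with a fixed positive gap and at most $L\ge2$ optimal actions per state, the best guarantee of such an algorithm is, for large $T$ and up to one logarithmic factor,
$$\sqrt{VST}+\frac{VSLT}{B}.$$
Here $V=D$ in general, and $V=\min\{D,\kappa\}$ if only the holding rates are unknown. The lower bound holds on irreducible models whose positive gaps are at least $D/20$ and whose asymptotic regret constant, in the sense of Gao and Zhou, is zero. Thus gaps save at most a factor $\sqrt A$, and minimax optimal algorithms can obtain the whole saving only when $L$ is at most of order $\sqrt A$.

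## 1. Introduction

An agent controlling an unknown continuous-time Markov decision process (CTMDP) has to learn where each action leads and how long the process waits before moving. Its worst-case regret grows like the square root of the horizon $T$. One hopes to do much better when every wrong action is wrong by a wide margin. This paper determines how much better under the average-reward criterion.

Gao and Zhou [9] proved two logarithmic regret bounds for this problem. Their asymptotic lower bound $C(\mathcal M)\log T$ is built from the *suboptimality gaps*, which measure the loss from one wrong decision. Their finite-time upper bound uses a different quantity, the difference $g$ between the average rewards of the best and second best policies. For holding rates in $[1/\kappa,1]$, its leading term has order $(D^2S^2A+\kappa^2SA)g^{-1}\log T$. They compare it with episodic bounds that use the smallest suboptimality gap. They also ask for non-asymptotic lower bounds and for asymptotically optimal algorithms with finite-time guarantees. This raises the question of whether $g$ can be replaced by the quantities in their lower bound.

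In episodic problems, suboptimality gaps do give non-asymptotic logarithmic regret [13, 15, 16]. For discrete-time average-reward problems, the asymptotic constant is known in the irreducible [7] and communicating [3, 4] cases, and the minimax regret is $\sqrt{DSAT}$ up to logarithms [5, 10, 17, 18]. The square-root lower bounds of [10], and of [8] for semi-Markov models, use gaps that vanish like $T^{-1/2}$, so they do not address our question. The burn-in lower bound of [17] concerns algorithms that do not know the span of the bias. The time needed to reach the asymptotic constant in general decision problems is studied in [14]. To our knowledge, the optimal regret under a fixed gap has not been determined for average rewards, even in discrete time.

We show that it is $\sqrt{VST}+VSLT/B$, in the notation of the abstract. Up to logarithmic factors, this has three implications.

1. Even gaps proportional to the diameter, together with $C(\mathcal M)=0$, only reduce the minimax regret from $\sqrt{VSAT}$ to $\sqrt{VST}$. Hence these quantities cannot replace $g$.
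2. Among minimax optimal algorithms, the best regret under a gap is $\sqrt{VST}\max\{1,L/\sqrt A\}$. The saving is free up to $\sqrt A$ optimal actions per state and disappears at $L=A$.
3. Unknown holding rates alone produce both effects. Their cost grows with the ratio $\kappa$ of the extreme rates until $\kappa$ reaches $D$, and then equals the cost of learning the whole model.

The lower bound starts from the tree of two-state blocks of Jaksch, Ortner and Auer [10]. We let the blocks leak slowly back to the root, and we charge a large price for leaving a block deliberately. Entering an inferior block then has a large gap, while staying in it has gap zero. The rate $\sqrt{VST}$ is the cost of finding the best block. The second term arises because an algorithm with a worst-case guarantee must also test tied actions inside inferior blocks. Product-form trade-offs are known for bandits [11, 20], and the cost of multiple optimal actions in episodic problems was identified in [15].

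For the upper bound, we lock each state to the first action that is played there sufficiently often. The locks are overridden only when this raises the optimistic average reward by a prescribed amount. We use the doubling episodes of [10] and optimism under a span constraint as in [1]. We also use the idea, from [19] and [17], that the regret controls the variance of the error in the optimistic value function.

Section 2 sets up the problem. Sections 3 and 4 prove the lower and upper bounds, and Section 5 lists what remains open.

## 2. Formulation of the Learning Problem

We use the model of [9]. A CTMDP $\mathcal M$ has finite state and action sets $\mathcal S,\mathcal A$ and an initial state $s_0$. Decision $i\ge0$ is made at time $t_i$, where $t_0=0$, and selects a pair $z_i=(s_i,a_i)$. The agent receives $r(z_i)\in[0,1]$ and waits an exponential time of rate $\lambda(z_i)$. Independently, the next state is drawn from $p_{z_i}$; it may equal $s_i$. Let $N(T)$ be the number of decisions in $[0,T]$. We write $p_zF=\sum_{s'}p_z(s')F(s')$ and $\operatorname{sp}(h)=\max h-\min h$. A *policy* is a map from $\mathcal S$ to $\mathcal A$.

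**Assumption 2.1.** Every policy has an irreducible transition matrix.

**Assumption 2.2.** All rates satisfy $1/\kappa\le\lambda(z)\le1$.

The upper bound on the rates only fixes the time unit. For rates in $[\lambda_{\min},\lambda_{\max}]$, take $\kappa=\lambda_{\max}/\lambda_{\min}$ and multiply all times by $\lambda_{\max}$.

Let $\rho^*$ be the optimal long-run reward per unit time. There is a bias function $h^*$, unique up to a constant, such that the suboptimality gaps
$$\phi^*(z)=\rho^*/\lambda(z)-r(z)-p_zh^*+h^*(s),\qquad z=(s,a),\tag{2.1}$$
are nonnegative and vanish for some action at every state [12, Chapter 11]. Actions with zero gap are called *optimal*. The *diameter* is the maximum over $s\ne s'$ of the least expected time in which a policy reaches $s'$ from $s$.

Let $\mathcal H$ consist of the models satisfying both assumptions with at most $S$ states, at most $A$ actions and diameter at most $D$. Let $\mathcal H(\Delta,L)\subset\mathcal H$ consist of those in which every positive gap is at least $\Delta$ and every state has at most $L$ optimal actions.

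A learning algorithm may be randomized and history dependent. It is given $S,A,D,\kappa,T$, the state and action sets, the rewards, and the supports of the $p_z$. We treat two settings together.

- **Setting I.** The transition probabilities and the rates are unknown. Put $V=D$.
- **Setting II.** The transition probabilities are given, the rates are unknown, and $\kappa\ge2$. Put $V=\min\{D,\kappa\}$.

**Definition 2.3.** The expected regret and the expected sum of gaps of an algorithm are
$$\mathcal R_T(\mathcal M)=T\rho^*-\mathbb E\sum_{i<N(T)}r(z_i),\qquad \Phi(\mathcal M)=\mathbb E\sum_{i<N(T)}\phi^*(z_i).$$

Since the rates are at most one, $N(T)-1$ is stochastically dominated by a Poisson variable of mean $T$, and $\rho^*\in[0,1]$. Throughout, $c$ is a positive absolute constant that may change between occurrences. The next lemma is standard.

**Lemma 2.4.** *For $\mathcal M\in\mathcal H$ we have $\operatorname{sp}(h^*)\le D$ and*
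$$\Phi(\mathcal M)-D-\max_z1/\lambda(z)\le\mathcal R_T(\mathcal M)\le\Phi(\mathcal M)+D.$$

*Proof.* By (2.1) and optional stopping, every stopping index $\nu$ of finite mean satisfies
$$\mathbb E\sum_{i<\nu}\phi^*(z_i)=\mathbb E\Big[\rho^*t_\nu-\sum_{i<\nu}r(z_i)+h^*(s_0)-h^*(s_\nu)\Big].$$
Starting at $s$ and stopping on reaching $s'$ under a fastest policy gives $h^*(s')-h^*(s)\le D$. For the second claim take $\nu=N(T)$. Memorylessness gives $0\le\mathbb Et_{N(T)}-T\le\max_z1/\lambda(z)$. ∎

## 3. Finite-Time Regret Lower Bound

### 3.1. Preliminaries

Following [7, 9], a suboptimal pair is *critical* if its action can be made uniquely optimal by changing only its own rate and transition vector, keeping the support and the rate bounds. The constant $C(\mathcal M)$ of [9] is a sum over critical pairs, each term being a gap divided by a Kullback–Leibler divergence. We only need that it vanishes when no pair is critical.

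Let $W(z)$ be the time in $[0,T]$ spent under the pair $z$, and let $q_z(s')=\lambda(z)p_z(s')$. The expected number of transitions from $z$ to $s'$ by time $T$ is
$$q_z(s')\,\mathbb EW(z).\tag{3.1}$$
For a function $h$ on states, put $G^h(z)=\lambda(z)[r(z)+p_zh-h(s)]$. Summing $r(z_i)+h(s_{i+1})-h(s_i)$ over the completed transitions and using (3.1) gives
$$\mathbb E\sum_{i<N(T)}r(z_i)\le\sum_zG^h(z)\,\mathbb EW(z)+\operatorname{sp}(h)+1.\tag{3.2}$$
Likewise, the average reward of a policy is the mean of $G^h$ under its time-stationary law. If $\max_aG^h(s,a)=\rho$ at every state, then $\rho^*=\rho$ and $\phi^*=(\rho-G^h)/\lambda$.

### 3.2. Main result

**Theorem 3.1 (Lower bound under large gaps).** *There are absolute constants $c_0,c_1>0$ such that the following holds in both settings. Let*
$$S\ge7,\quad 2\le L\le A,\quad D\ge20\log_2S,\quad T\ge c_0D^2SA^2,\quad \sqrt{VSAT}\le B\le\infty.$$
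*If an algorithm satisfies $\mathcal R_T\le B$ throughout $\mathcal H$, then some $\mathcal M\in\mathcal H(D/20,L)$ with $C(\mathcal M)=0$ satisfies*
$$\mathcal R_T(\mathcal M)\ge c_1\Big(\sqrt{VST}+\frac{VSLT}{B}\Big).$$

*Remark 3.2.* The case $B=\infty$ covers every algorithm. It rules out any guarantee $\mathcal R_T\le KT^a$ with $a<1/2$ in which $K$ depends only on $S,A,D,\kappa$, the smallest positive gap and $C(\mathcal M)$. This includes logarithmic bounds with an additive constant depending on those quantities. The case $L=A$, $B=\sqrt{VSAT}$ shows that every algorithm has worst-case regret at least $c\sqrt{VSAT}$. So the restriction on $B$ costs only a constant.

### 3.3. Proof of Theorem 3.1

Let $m=2^d$ be the largest power of two with $3m+1\le S$. Then $m\ge2$ and $m\ge S/6$. Put
$$b=D/20,\qquad \eta=\frac1{2b},\qquad \zeta=\frac1{T+1}.$$
We have $d+1\le b$ and $\eta\le1/4$, and $\zeta b\le1/4$ if $c_0\ge1$. A parameter $\alpha\in(0,1/4]$ will be chosen later.

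The states are the nodes of a complete binary tree with leaves $x_1,\dots,x_m$, partner states $y_1,\dots,y_m$, a waiting state $w$, and the initial state $o$. There are $L$ actions.

| State | Action | Reward | Transition |
|---|---|---|---|
| internal node | $1$ | $1/2$ | to the left child |
| internal node | $2,\dots,L$ | $1/2$ | to the right child |
| $x_i$ | $1$ (*exit*) | $1/2$ | to $w$ |
| $x_i$ | $2,\dots,L$ (*work*) | $0$ | described below |
| $y_i$ | any | $1$ | to $x_i$ with probability $\eta$, otherwise stay |
| $w$ | any | $0$ | to $o$ with probability $\eta/2$, otherwise stay |
| $o$ | any | $r_o$ | to the root with probability $1-\zeta$, otherwise *scatter* to a uniformly chosen state |

All pairs other than work pairs have rate one. A work pair $z$ at $x_i$ has an *intensity* $\mu(z)\in[\eta,2\eta]$, the rate at which it leaves $x_i$. On leaving, it goes to $y_i$ with probability $1-\alpha$ and to $o$ with probability $\alpha$. The intensity is realized as follows.

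- In Setting I, the holding rate is one and the probability of leaving is $\mu(z)$.
- In Setting II, the probability of leaving is $\beta=\min\{1,\kappa\eta\}$ and the holding rate is $\mu(z)/\beta$.

For $1\le j\le m$, let $h_j$ equal $0$ at $o$ and on the path from the root to $x_j$, and $-b$ at the other tree nodes. Set $h_j(y_i)=h_j(x_i)+b$ and $h_j(w)=-2b$. The average $\bar h$ of $h_j$ over all states does not depend on $j$. We take $r_o=1/2-\zeta\bar h\in[0,1]$.

In both settings, the information given to the algorithm does not depend on the intensities.

**Lemma 3.3.** *Every choice of intensities gives a model in $\mathcal H$ for which $\mathcal R_T\ge\Phi+b-2D$.*

*Proof.* Since $\eta/\beta=\max\{\eta,1/\kappa\}\le1/2$, all rates lie in $[\max\{\eta,1/\kappa\},1]$. Under any policy, every state leads to $o$, and $o$ leads to every state. So both assumptions hold.

To reach a target, first go to $o$, exiting at any leaf met. This takes mean time at most $7b$. Then move to the root and descend towards the target. If the target is $w$, exit at a leaf. If it is $y_i$, work at $x_i$ until leaving. Abandon the attempt upon a scatter or a failure of the last step. An attempt takes mean time at most $7b+(d+1)+2b\le10b$ and succeeds with probability at least $(1-\zeta)(1-\alpha)\ge1/2$. Repeated attempts therefore take mean time at most $20b=D$. The least expected hitting time is attained by a policy [2], so the diameter is at most $D$.

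The last claim follows from Lemma 2.4 and $1/\lambda\le2b$. ∎

Let $\mathcal M_0$ have all intensities equal to $\eta$. For $j\ge1$, obtain $\mathcal M_j$ by raising the intensities at $x_j$ to $\eta/(1-\alpha)$. A *wrong turn* in $\mathcal M_j$ is a move from the path to $x_j$ to a child off that path.

**Lemma 3.4.** *In $\mathcal M_j$, $j\ge1$, wrong turns and exits have gap at least $b$, and all other pairs are optimal. Moreover, $C(\mathcal M_j)=0$.*

*Proof.* We evaluate $G^{h_j}$. For work at $x_i$ with $i\ne j$, both destinations are higher by $b$, so the value is $\eta b=1/2$. For work at $x_j$ it is $\frac{\eta}{1-\alpha}(1-\alpha)b=1/2$. At $y_i$, $w$ and $o$ the values are $1-\eta b$, $(\eta/2)2b$ and $r_o+\zeta\bar h$, all equal to $1/2$. A move down the tree gives $1/2$, except that a wrong turn gives $1/2-b$. An exit gives $1/2-b$ or $1/2-2b$. Thus $\rho^*=1/2$ and the gaps are as stated.

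Each suboptimal pair has a one-point support and the largest permitted rate. The only permitted change is to lower that rate. Then $(1/2,h_j)$ still solves the optimality equation and the gap increases. Hence no pair is critical. ∎

Write $\mathbb E_j$ for expectation in $\mathcal M_j$ and $\Phi_j=\Phi(\mathcal M_j)$. Let $W_i$ be the time in $[0,T]$ spent working at $x_i$, and let $W=\sum_iW_i$. The next lemma shows that work at an inferior leaf is costly even though its gap is zero.

**Lemma 3.5.** *For every algorithm and $j\ge1$,*
$$\alpha\,\mathbb E_j(W-W_j)\le2(\Phi_j+b),\tag{3.3}$$
$$T\le4\,\mathbb E_jW+10(\Phi_j+b).\tag{3.4}$$

*Proof.* All counts are up to time $T$, and we use (3.1) repeatedly. The expected number of scatters is at most $\zeta T\le1$. Hence the expected total number of wrong turns, exits and scatters is at most $X:=\Phi_j/b+1$.

Consider the set consisting of the tree nodes off the path to $x_j$ and the states $y_i$, $i\ne j$. The process starts outside this set and enters it only by a wrong turn or a scatter. Every transition from $x_i$, $i\ne j$, to $o$ leaves it. Therefore $\alpha\eta\,\mathbb E_j(W-W_j)\le X$, which is (3.3).

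For (3.4), we bound the expected time not spent working. Exits take time at most $X$, and stays at $w$ take time at most $4bX$. The states $y_i$ are entered at most $2\eta\mathbb E_jW+1$ times in expectation, so they take time at most $2\mathbb E_jW+2b$. The expected number of decisions at $o$ is at most
$$2+X+2\alpha\eta\,\mathbb E_jW\le3X+\tfrac12\eta\,\mathbb E_jW.$$
Each is followed by at most $d$ decisions at internal nodes before the next visit to $o$. So $o$ and the internal nodes take time at most $3bX+\mathbb E_jW/4$. Adding these bounds and using $b,X\ge1$ gives $T\le4\mathbb E_jW+10bX$. ∎

**Lemma 3.6.** *Let $\mathcal M,\mathcal M'$ be models of this family that differ only on a set $Z$ of work pairs, where $\mu=\eta$ and $\eta\le\mu'\le(1+3\alpha)\eta$. For any $[0,T]$-valued function $Y$ of the history up to time $T$,*
$$|\mathbb E'Y-\mathbb EY|\le9\alpha T\Big(\frac1V\sum_{z\in Z}\mathbb EW(z)\Big)^{1/2}.$$

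*Proof.* The likelihood of a history is the product of the rates $q_{z_i}(s_{i+1})$ of its completed transitions, the factor $\exp(-\sum_z\lambda(z)W(z))$, and the action probabilities. The last of these are the same in both models. By (3.1), the divergence of the law under $\mathcal M$ from that under $\mathcal M'$ is $\sum_{z\in Z}k_z\mathbb EW(z)$, where
$$k_z=\sum_{s'}\Big[q_z(s')\log\frac{q_z(s')}{q'_z(s')}-q_z(s')+q'_z(s')\Big]\le\sum_{s'}\frac{(q_z(s')-q'_z(s'))^2}{q'_z(s')}.$$
The sums run over the common support and include self-transitions. In Setting I,
$$k_z\le9\alpha^2\eta+18\alpha^2\eta^2\le140\alpha^2/D.$$
In Setting II, $k_z\le9\alpha^2\eta/\beta\le90\alpha^2/V$. Pinsker's inequality gives the claim. ∎

*Proof of Theorem 3.1.* We obtain the two terms with different values of $\alpha$.

*Step 1: finding the best leaf.* Take $\alpha=\frac1{300}\sqrt{Vm/T}$. We claim that
$$\max_{j\ge1}(\Phi_j+b)\ge c\sqrt{VST}.\tag{3.5}$$
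This is clear if some $\Phi_j+b\ge T/50$. Otherwise (3.4) gives $\mathbb E_jW\ge T/5$ for all $j\ge1$.

Let $\delta_j=9\alpha T\sqrt{\mathbb E_0W_j/V}$ be the bound of Lemma 3.6 for $\mathcal M_0$ and $\mathcal M_j$. Since $\sum_jW_j\le T$, the average of the $\delta_j$ is at most $0.03T$. Taking $Y=W$ and averaging gives $\mathbb E_0W\ge0.17T$. Taking $Y=W-W_j$ then gives
$$\frac1m\sum_{j=1}^m\mathbb E_j(W-W_j)\ge\Big(1-\frac1m\Big)\mathbb E_0W-0.03T\ge\frac T{20}.$$
By (3.3), some $j$ has $\Phi_j+b\ge\alpha T/40$. This proves (3.5).

*Step 2: testing the tied actions.* If $B>T/400$, then $VSLT/B\le400VSA\le400\sqrt{VST}$, so Step 1 covers both terms. Otherwise take $\alpha=100B/T\le1/4$.

Fix a work pair $z$ at a leaf $x_i$ with $i\ne1$. Let $\mathcal M^z$ be $\mathcal M_1$ with the intensity of $z$ raised to $\eta(1+\alpha)/(1-\alpha)\le(1+3\alpha)\eta$. We first show that
$$\rho^*(\mathcal M^z)\ge\tfrac12+\tfrac{\alpha}{24}.\tag{3.6}$$
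Take a policy that steers towards $x_i$, uses $z$ there, and works at every other leaf. In $\mathcal M^z$, all its pairs satisfy $G^{h_i}\ge1/2$, and $G^{h_i}(z)=(1+\alpha)/2$. Between successive visits to $o$, it spends mean time at least $(1-\zeta)/(2\alpha\eta)\ge1/(4\alpha\eta)$ at $x_i$. The mean length of this cycle is at most
$$(d+1)+\frac1{\alpha\eta}+\frac1{\alpha\eta}+\frac2\eta\le\frac3{\alpha\eta}.$$
The four terms account for $o$ and the internal nodes, the leaves, the partner states, and $w$. The policy thus spends at least $1/12$ of its time under $z$, which proves (3.6).

In $\mathcal M^z$ we also have $G^{h_1}(z)\le1/2+2\alpha$, and $G^{h_1}\le1/2$ at every other pair. Moreover, $\operatorname{sp}(h_1)+1=3b+1\le B$. The worst-case guarantee, (3.2) and (3.6) give
$$B\ge\mathcal R_T(\mathcal M^z)\ge\frac{\alpha T}{24}-2\alpha\,\mathbb E^zW(z)-B.$$
Since $2B=\alpha T/50$, it follows that $\mathbb E^zW(z)\ge T/100$. By Lemma 3.6,
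$$\frac T{100}\le\mathbb E_1W(z)+9\alpha T\sqrt{\mathbb E_1W(z)/V}.$$
Because $\alpha^2T\ge V$, this implies
$$\mathbb E_1W(z)\ge\min\Big\{\frac T{200},\frac V{(1800\alpha)^2}\Big\}=\frac V{(1800\alpha)^2}.$$
There are $(m-1)(L-1)\ge SL/24$ choices of $z$. Summing over them and applying (3.3) yields
$$\Phi_1+b\ge c\,\frac{VSLT}{B}.\tag{3.7}$$

Choose the model giving the larger of (3.5) and (3.7). By Lemma 3.4, it belongs to $\mathcal H(D/20,L)$ and has $C(\mathcal M)=0$. By Lemma 3.3, its regret is at least $c(\sqrt{VST}+VSLT/B)-2D$. For large $c_0$, the first term absorbs $2D$. ∎

*Remark 3.7.* In $\mathcal M_j$, a policy that steers to a wrong leaf and always works loses at most $b$ per cycle, and its mean cycle length is at least $1/(2\alpha\eta)$. Hence $g\le\alpha$, so the theorem is compatible with bounds in terms of $g$. When $S=7$ and $L=2$, the only ties are between identical copies of an action. The $\sqrt T$ growth therefore does not rely on ties between distinct actions.

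## 4. The CT-LOCK Algorithm and Its Regret Upper Bound

We now show that Theorem 3.1 is sharp up to a logarithmic factor. Assume $S,A\ge2$ and $D,T\ge1$, and put
$$N=\lceil2T\rceil+1,\qquad \ell=2\log(SAN),\qquad n_*=\Big\lceil\frac T{VSA^2}\Big\rceil,\qquad Q=DS^2A\ell^2+\kappa SA\ell.$$

### 4.1. The CT-LOCK algorithm

Fix a pair $z=(s,a)$ that has been played $n$ times, with empirical mean holding time $\hat\tau$ and empirical transition vector $\hat p$. For $\rho\in[0,1]$ and $h\in[0,D]^{\mathcal S}$, let $f(s')=r(z)+h(s')-h(s)$. We say that $(\rho,h)$ *passes at $z$* if $n<36\ell$, or if the applicable test below holds:
$$\rho\hat\tau\le\hat pf+8\sqrt{\ell\,\hat p(f^2)/n}+22D\ell/n\qquad\text{when }V=D,\tag{4.1}$$
$$\rho\hat\tau\le\big(1+3\sqrt{\ell/n}\big)\,p_zf\qquad\text{when }V<D.\tag{4.2}$$
The second case occurs only in Setting II, where $p_z$ is known, and then $V=\kappa$.

A *plan* is a triple $(\rho,h,\pi)$ such that $\pi$ is a policy and $(\rho,h)$ passes at $(s,\pi(s))$ for every $s$. For each $\pi$, the plans form a compact set containing $(0,0,\pi)$. The maxima below therefore exist, and we break ties lexicographically.

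**Algorithm 1 (CT-LOCK).** The input is a tolerance $\varepsilon>0$. All states start unlocked. Each episode has four steps.

1. If an unlocked state has an action that has been played at least $n_*$ times, lock that state permanently to one such action. Do this for every state.
2. Find a plan with the largest $\rho$, and call this value $\rho^{\rm all}$. Find a plan with the largest $\rho$ among those whose policy obeys every lock, and call this value $\rho^{\rm lock}$.
3. If $\rho^{\rm all}>\rho^{\rm lock}+\varepsilon$, select the first plan and call the episode *unrestricted*. Otherwise select the second and call it *restricted*.
4. Follow the selected policy until a play brings the total count of its pair to one of $1,2,4,8,\dots$.

The algorithm uses neither $\Delta$ nor $L$. We do not claim that Step 2 is computationally efficient.

### 4.2. Regret upper bound

**Theorem 4.1.** *There is an absolute constant $c_2\ge1$ such that, in both settings, CT-LOCK has the following guarantees whenever $Q\le\sqrt{VST}$.*

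*(a) For every $\mathcal M\in\mathcal H$,*
$$\mathcal R_T(\mathcal M)\le c_2\big(\sqrt{VSAT\ell}+\varepsilon T\big).$$

*(b) For every $1\le L\le A$, every $\Delta\ge c_2(VS\ell)^{3/2}A^{5/2}/\sqrt T$ and every $\mathcal M\in\mathcal H(\Delta,L)$,*
$$\mathcal R_T(\mathcal M)\le c_2\big(\sqrt{VST\ell}+VSL\ell/\varepsilon\big).$$

Let $F(B)$ be the infimum of $\sup_{\mathcal H(\Delta,L)}\mathcal R_T$ over algorithms with $\sup_{\mathcal H}\mathcal R_T\le B$.

**Corollary 4.2.** *Fix $S\ge7$, $2\le L\le A$, $D\ge20\log_2S$, $\kappa$ and $0<\Delta\le D/20$. For all $T$ exceeding a polynomial in $S,A,D,\kappa,1/\Delta$, and all finite $B\ge2c_2\sqrt{VSAT\ell}$,*
$$c_1\Big(\sqrt{VST}+\frac{VSLT}B\Big)\le F(B)\le2c_2^2\,\ell\,\Big(\sqrt{VST}+\frac{VSLT}B\Big).$$

*Proof.* Apply Theorem 3.1, and Theorem 4.1 with $\varepsilon=B/(2c_2T)$. ∎

### 4.3. Proof of Theorem 4.1

The hypothesis $Q\le\sqrt{VST}$ implies $T\ge VSA^2\ell^4$. Consequently
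$$Q\le T,\qquad 2\ell\le n_*\le\frac{2T}{VSA^2}.\tag{4.3}$$
Normalize $h^*$ to take values in $[0,D]$. For a pair $z=(s,a)$, let $f^*(s')=r(z)+h^*(s')-h^*(s)$. Define $v(z)=p_z((f^*)^2)$ if $V=D$, and $v(z)=1/\lambda(z)^2$ if $V<D$. In both cases $v(z)\le4V^2$. We drop $z$ from the notation when it is fixed.

#### 4.3.1. Confidence regions

Call the first $n$ observations at $z$ *accurate* if $n<36\ell$, or if
$$|\lambda\hat\tau-1|\le3\sqrt{\ell/n},\qquad |(\hat p-p)U|\le\sqrt{2\ell\,p(U^2)/n}+\|U\|_\infty\ell/n\tag{4.4}$$
for $U=f^*$, for $U=(f^*)^2$, and for the indicator $U$ of each state.

Successive observations at a pair may be taken from an i.i.d. sequence. The gamma tail bound and Bernstein's inequality [6, Chapter 2] show that each inequality in (4.4) fails with probability at most $2e^{-\ell}$. By a union bound, accuracy holds for all $z$ and all $n\le N$ except with probability
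$$2(S+3)SANe^{-\ell}\le8/N.\tag{4.5}$$

**Lemma 4.3.** *If $z$ is optimal and its observations are accurate, then $(\rho^*,h^*)$ passes at $z$.*

*Proof.* Assume $n\ge36\ell$. Optimality gives $\rho^*/\lambda=pf^*\ge0$, so (4.2) follows from (4.4). If $V=D$, then $pf^*\le\sqrt v$ and $|f^*|\le2D$. Thus
$$\rho^*\hat\tau\le\hat pf^*+5\sqrt{v\ell/n}+2D\ell/n.$$
Applying (4.4) to $(f^*)^2$, with $p((f^*)^4)\le4D^2v$, gives $v\le2\hat p((f^*)^2)+16D^2\ell/n$. Substitution yields (4.1). ∎

#### 4.3.2. Bounding the regret on a set of decisions

Put $\gamma(z,n)=\kappa+D$ for $n<36\ell$, and $\gamma(z,n)=\sqrt{v(z)\ell/n}+DS\ell/n$ otherwise. Let
$$\chi(\rho)=(\rho-\rho^*)^+-3(\rho^*-\rho)^+.$$

**Lemma 4.4.** *Suppose the $n$ observations at $z=(s,a)$ are accurate and $(\rho,h)$ passes at $z$. With $\Psi=(h-h^*+2D)^2/(2D)$,*
$$\phi^*(z)+\chi(\rho)/\lambda(z)\le p_z\Psi-\Psi(s)+c\,\gamma(z,n).$$

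*Proof.* Put $u=f-f^*$, $\omega=p(u^2)$ and $e=\rho/\lambda-pf$. Note that $|f|,|u|\le2D$. We first show that
$$e\le\frac{\omega}{6D}+c\,\gamma(z,n).\tag{4.6}$$
If $n<36\ell$, then $e\le\kappa+2D$. Otherwise let $x=3\sqrt{\ell/n}\le1/2$. When $V<D$, (4.2) and (4.4) give $pf\ge\frac\rho\lambda\cdot\frac{1-x}{1+x}$. Hence $e\le2x/\lambda$, which suffices.

When $V=D$, the right side of (4.1) is nonnegative, and $\rho/\lambda$ is at most $1+2x$ times it. Since $|\hat pf|\le\sqrt{\hat p(f^2)}$,
$$e\le(\hat p-p)f^*+(\hat p-p)u+c\sqrt{\ell\,\hat p(f^2)/n}+cD\ell/n.$$
The bounds for indicators in (4.4) imply $\hat p(s')\le2p(s')+2\ell/n$. With Cauchy–Schwarz, they give
$$\hat p(f^2)\le4v+4\omega+8D^2S\ell/n,\qquad |(\hat p-p)u|\le\sqrt{2S\omega\ell/n}+2DS\ell/n.$$
Using also (4.4) for $f^*$, we obtain $e\le c\gamma(z,n)+c\sqrt{S\omega\ell/n}$. The last term is at most $\omega/(6D)+cDS\ell/n$, which proves (4.6).

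Now let $\theta=(h(s)-h^*(s)+2D)/D\in[1,3]$. Expanding the square and using (2.1),
$$p\Psi-\Psi(s)=\theta\,pu+\frac{\omega}{2D},\qquad pu=\phi^*(z)+\frac{\rho-\rho^*}{\lambda}-e.$$
We have $\theta\phi^*\ge\phi^*$ and $\theta(\rho-\rho^*)\ge\chi(\rho)$. By (4.6), $\theta e\le\omega/(2D)+c\gamma(z,n)$. The terms in $\omega$ cancel, and the lemma follows. ∎

Let $\sigma$ be the first decision index $i$ such that $i=N$, or $t_i>T$, or an episode starts at $i$ with inaccurate observations at some pair. A random set $J\subset[0,\sigma)$ of indices is *admissible* if it meets each episode in an interval and membership of $i$ is determined by the history at decision $i$. Let $J(z)$ count the plays of $z$ in $J$. Let $\rho_i$ be the value of the plan in force at decision $i$, and put
$$\Phi_J=\mathbb E\sum_{i\in J}\phi^*(z_i),\qquad T_J=\mathbb E\sum_{i\in J}\frac1{\lambda(z_i)},\qquad \Sigma_J=\mathbb E\sum_{i\in J}v(z_i).$$

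**Lemma 4.5.** *Every admissible $J$ satisfies $T_J\le2T$ and*
$$\Phi_J+\mathbb E\sum_{i\in J}\frac{\chi(\rho_i)}{\lambda(z_i)}\le c\sqrt\ell\;\mathbb E\sum_z\sqrt{v(z)J(z)}+cQ,\tag{4.7}$$
$$\Sigma_J\le cV(T_J+\Phi_J+DSA\ell).\tag{4.8}$$
*If $J\subset[\xi,\sigma)$ for a stopping index $\xi\le\sigma$, these bounds also hold conditionally on the history at $\xi$.*

*Proof.* First, $T_J\le\mathbb Et_{N(T)}\le T+\kappa\le2T$.

There are at most $1+SA(1+\log_2N)\le cSA\ell$ episodes before $\sigma$. Sum Lemma 4.4 over $J$, using the counts at the start of each episode. In expectation we may replace $p_{z_i}\Psi$ by $\Psi(s_{i+1})$. These terms telescope within each episode. Since $\operatorname{sp}(\Psi)\le4D$, they contribute at most $cDSA\ell$.

If the $k$th play of $z$ occurs in an episode that starts with $n$ observations at $z$, then $k\le\max\{1,2n\}$. So at most $72\ell$ plays of $z$ have $n<36\ell$. For each remaining play, $n$ is at least half its rank among the plays of $z$ in $J$. The values of $\gamma$ at $z$ therefore sum to at most
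$$c\Big((\kappa+D)\ell+\sqrt{v(z)J(z)\ell}+DS\ell^2\Big).$$
Summing over $z$ proves (4.7).

If $V<D$, then $v\le V/\lambda$, which gives (4.8). If $V=D$, then (2.1) gives $ph^*-h^*(s)\ge-1-\phi^*$. Hence
$$v\le2+2p\big((h^*-h^*(s))^2\big)\le2\big[p((h^*)^2)-h^*(s)^2\big]+6D/\lambda+4D\phi^*.$$
The bracket telescopes as before, to at most $D^2$ per episode. This proves (4.8).

Apart from pathwise inequalities, we used only memorylessness and conditional means at decisions in $J$. The same argument therefore applies conditionally on the history at $\xi$. ∎

#### 4.3.3. Completing the proof

Suppose that $J$ is admissible and $\rho_i\ge\rho^*-\varepsilon'$ on $J$, where $\varepsilon'\ge0$. Cauchy–Schwarz and Jensen's inequality give $\mathbb E\sum_z\sqrt{v(z)J(z)}\le\sqrt{SA\Sigma_J}$. By Lemma 4.5 and (4.3),
$$\Phi_J\le6\varepsilon'T+c\sqrt{VSA\ell(T+\Phi_J)}+cQ.$$
Since $VSA\ell\le Q\le\sqrt{VST}$, solving this inequality gives
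$$\Phi_J\le12\varepsilon'T+R,\qquad R:=c_3\sqrt{VSAT\ell},\tag{4.9}$$
with an absolute constant $c_3$. The conditional version holds as well.

*Proof of (a).* Before $\sigma$, Lemma 4.3 gives $\rho^{\rm all}\ge\rho^*$, so $\rho_i\ge\rho^*-\varepsilon$. Apply (4.9) with $J=[0,\sigma)$.

Poisson domination and $(x-2T)^+\le(x-T)^2/(4T)$ give $\mathbb E(N(T)-N)^+\le1/4$. With (4.5), this shows that $\mathbb E(N(T)-\sigma)\le9$. Each of these remaining decisions has gap at most $\kappa+D$. Lemma 2.4 now proves (a).

*Proof of (b).* Let $\sigma'$ be the smaller of $\sigma$ and the first index at which a state is locked to a suboptimal action. Before $\sigma'$, some policy using only optimal actions obeys every lock. Lemma 4.3 then gives
$$\rho^{\rm lock}\ge\rho^*.\tag{4.10}$$

*Step 1: the locks are correct with high probability.* Let $\xi\le\sigma'$ be a stopping index. By (4.9) with $\varepsilon'=0$, the conditional expected number of suboptimal decisions in $[\xi,\sigma')$ is at most $R/\Delta$. The conditional probability of at least $k_0=\lceil2R/\Delta\rceil$ such decisions is therefore at most $1/2$. Applying this after each block of $k_0$ suboptimal decisions shows that $jk_0$ of them occur before $\sigma'$ with probability at most $2^{-j}$.

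Take $j=\lceil\log_2N\rceil\le\ell$ and $c_2\ge4c_3$. The assumption on $\Delta$ and (4.3) give
$$jk_0\le2R\ell/\Delta+\ell\le n_*.$$
An incorrect lock requires $n_*$ earlier suboptimal decisions. Hence $\mathbb P(\sigma'<\sigma)\le1/N$, and $\mathbb E(N(T)-\sigma')\le10$.

*Step 2: restricted episodes.* Let $J$ consist of the decisions before $\sigma'$ in restricted episodes. At most $S$ pairs are ever chosen as locks. Any other pair is played in $J$ only while its state is unlocked, and hence at most $2n_*$ times. Therefore
$$\mathbb E\sum_z\sqrt{v(z)J(z)}\le\sqrt{S\Sigma_J}+2VSA\sqrt{2n_*}.$$
By (4.9), $\Phi_J\le R\le cT$, so (4.8) gives $\Sigma_J\le cVT$. By (4.3), the right side above is at most $c\sqrt{VST}$. Now (4.7) and (4.10) yield
$$\Phi_J\le c\sqrt{VST\ell}.\tag{4.11}$$

*Step 3: unrestricted episodes.* Let $J$ consist of the other decisions before $\sigma'$. By (4.10) and the selection rule, $\chi(\rho_i)\ge\varepsilon$ on $J$. There are at most $SL$ optimal pairs, and the expected number of suboptimal plays in $J$ is at most $\Phi_J/\Delta$. Applying Cauchy–Schwarz separately to the two kinds of pairs in (4.7) gives
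$$\Phi_J+\varepsilon T_J\le c\sqrt{SL\ell\,\Sigma_J}+c\sqrt{V^2SA\ell\,\Phi_J/\Delta}+cQ.$$
By (4.8), the first term on the right is at most $c\sqrt{VSL\ell\,T_J}+c\sqrt{VSL\ell\,\Phi_J}+cQ$. The arithmetic–geometric mean inequality absorbs the terms in $T_J$ and $\Phi_J$ into the left side, leaving
$$\Phi_J\le c\Big(\frac{VSL\ell}{\varepsilon}+\frac{V^2SA\ell}{\Delta}+Q\Big).\tag{4.12}$$
The hypotheses bound each of the last two terms in parentheses by $\sqrt{VST}$.

Add (4.11), (4.12) and the contribution of at most $10(\kappa+D)$ from the decisions at or after $\sigma'$. Lemma 2.4 completes the proof. ∎

## 5. Conclusion

The finite-time logarithmic bound of [9] cannot be restated in terms of suboptimality gaps and the asymptotic constant $C(\mathcal M)$. Up to one logarithmic factor, the best guarantee that a fixed gap provides under a worst-case budget $B$ is $\sqrt{VST}+VSLT/B$. This holds whether the whole model or only its holding rates must be learned.

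We have not removed the logarithmic factor or optimized the horizon at which the formula starts to hold. Our upper bound covers $L=1$, but our lower bound is stated for $L\ge2$. Finally, CT-LOCK needs $T$ and a bound on the diameter, and it would be useful to attain the same trade-off efficiently and without this information.
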